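\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}

\newcommand{\set}{\mathcal}
\newcommand{\Cg}{\mathsf{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rf}[1]{R_{\mathrm{fb},#1}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Gap to Full Cooperation in Gaussian Relay Broadcast Channels with Rate-Limited Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two-receiver Gaussian broadcast channel with independent noises, in which the receivers relay to each other over noiseless links of rates $C_1,C_2$ and send feedback at rates $\Rf1,\Rf2$. Let $K=C_1+C_2+\min\{\Rf1,\Rf2\}$, and let $\rho$ be the correlation coefficient of the two outputs. We prove that the common-message capacity is at least $\frac12\log(1+\rho^2e^{-2K})$ below the full-cooperation capacity. If each relay link is at least half a bit above its cut-set requirement, the gap has exact order $e^{-2K}$, and so does the sum-capacity gap. If in addition Receiver~1 has perfect feedback, the common-message gap is asymptotic to $\frac12\rho^2e^{-2K}$ as $C_1\to\infty$. With perfect feedback from both receivers, finite link rates give the entire full-cooperation region, and we determine these rates to within $\frac12\log(1+\rho)$ per link.
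\end{abstract}

\section{Introduction}
In a cooperative relay broadcast channel (RBC), the receivers of a broadcast channel (BC) help each other by relaying \cite{LV,LK}. The version with separate noiseless relay links was studied in \cite{DFK,DS}, and more recently in \cite{FY,LSW}. No scheme can outperform a single receiver that sees both outputs. Cover \cite{Cover} asked which link rate attains this \emph{full-cooperation} limit. For the Gaussian relay channel with a one-way link and no feedback, no finite rate does \cite{WBO,EGN}.

Feedback is a second way to exploit both outputs. It enlarges the capacity region of many BCs \cite{OL,SW}, even when its rate is small \cite{WW}. On the Gaussian BC with independent noises, perfect feedback approaches the full-cooperation sum rate as the signal-to-noise ratio (SNR) tends to infinity \cite{GLSW}.

Liang and Veeravalli \cite{LV} found the capacity region of RBCs in which feedback also hands one receiver the entire output of the other. Wu \cite{Wu} considered rate-limited feedback that reaches only the transmitter. Extending the relay rates of \cite{GB}, he obtained inner bounds that improve on earlier ones based on either resource alone. This leaves open how much the combination is worth in terms of capacity, and how feedback rate trades against relay rate. We answer these questions for Gaussian channels in the regime where the cut-set bound permits full cooperation with some margin.

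Our first result is a closed-form outer bound that depends on the feedback rates (Theorem~\ref{thm:outer}). Sato's argument \cite{Sato}, which changes the coupling of the two outputs, ordinarily fails under feedback or cooperation. We show that it can be applied letter by letter after conditioning on the relay messages and on \emph{one} of the two feedback streams.

Our second result is a block-Markov scheme that matches this bound. If one feedback link is perfect, the two estimates of the gap agree up to a factor that tends to one with the rate of that receiver's relay link (Theorem~\ref{thm:sharp}). For arbitrary feedback rates they agree up to a factor depending only on the SNRs (Theorem~\ref{thm:order}). A second converse then brackets the answer to Cover's question for two-way links with feedback (Theorem~\ref{thm:exact}).

In the schemes of \cite{Wu}, a receiver describes its output and the transmitter forwards the description. In ours, the transmitter \emph{selects} the description, and correlates its quantization noise with the part of the input that the outputs leave unresolved. With perfect feedback this noise costs no rate.

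Section~\ref{sec:model} gives the model and Section~\ref{sec:results} the results. Section~\ref{sec:compare} compares them with known bounds. Sections~\ref{sec:scheme}--\ref{sec:necessary} contain the proofs, and Section~\ref{sec:conclusion} concludes.

Notations: Logarithms are natural and $\Cg(x):=\frac12\log(1+x)$. We write $Y_k^i=(Y_{k,1},\ldots,Y_{k,i})$ and $Y_{k,i}^n=(Y_{k,i},\ldots,Y_{k,n})$, and use boldface for whole sequences. The $\set N(0,v)$ density is $\varphi_v$, and $\Phi$ is the standard normal distribution function.

\section{System model}\label{sec:model}
At time $i\in[1:n]$, Receiver $k\in\{1,2\}$ observes
\begin{equation}
Y_{k,i}=g_kX_i+Z_{k,i},
\end{equation}
where $g_k>0$, all $Z_{k,i}$ are independent $\set N(0,1)$, and $\sum_i\E X_i^2\le n$.

After each channel use, the receivers exchange finitely many relay messages, on a schedule fixed in advance. A message of Receiver $k$ is a function of $Y_k^i$ and of the messages it has received. The alphabet sizes of all its messages multiply to at most $e^{nC_k}$, where $C_k<\infty$. Receiver $k$ then sends the transmitter a feedback symbol $F_{k,i}$, which is a function of the same data. The alphabet sizes of its feedback symbols multiply to at most $e^{n\Rf k}$. The value $\Rf k=\infty$ means that the feedback is unrestricted, or \emph{perfect}. This is a Gaussian version of the fully cooperative RBC of \cite{Wu}, with orthogonal relay links.

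The messages $M=(M_0,M_1,M_2)$ are independent and uniform, with rates $R_0,R_1,R_2$. The input $X_i$ is a function of $(M,F_1^{i-1},F_2^{i-1})$, and Receiver $k$ must decode $(M_0,M_k)$. The capacity region $\set C$ is the closure of the set of rate triples achievable with vanishing average error probability.

Put $S_k=g_k^2$, $S=S_1+S_2$, and
\begin{equation}
s_1=\frac{S_1}{1+S_2},\qquad s_2=\frac{S_2}{1+S_1},\qquad \rho=\sqrt{s_1s_2}.
\end{equation}
Thus $\rho<1$ is the correlation coefficient of $Y_1$ and $Y_2$ when $X$ has unit variance. Let $\set S(R)$ be the set of nonnegative triples with $R_0+R_1+R_2\le R$. Full cooperation gives $\set S(\Cg(S))$. We define the \emph{gap}
\begin{equation}
\Delta=\Cg(S)-\max\{R_0:(R_0,0,0)\in\set C\}.
\end{equation}
Since a common message can carry private ones,
\begin{equation}\label{eq:sandwich}
\set S(\Cg(S)-\Delta)\subseteq\set C\subseteq\set S(\Cg(S)).
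\end{equation}
The cut-set bound permits $\Delta=0$ exactly when $C_k\ge\Cg(s_k)$ for both $k$, because $\Cg(S)=\Cg(S_2)+\Cg(s_1)=\Cg(S_1)+\Cg(s_2)$.

\section{Main Results}\label{sec:results}
The results are stated in terms of
\begin{align}
K&=C_1+C_2+\min\{\Rf1,\Rf2\},\\
\Gamma&=\frac{s_1}{e^{2C_1}-1}+\frac{s_2}{e^{2C_2}-1},
\end{align}
with $\Gamma=\infty$ if $C_1C_2=0$.

\begin{Theorem}\label{thm:outer}
For all link rates and feedback rates, every triple in $\set C$ satisfies
\begin{equation}\label{eq:outer}
e^{2(R_0+R_1+R_2)}+\rho^2e^{2(R_0-K)}\le 1+S.
\end{equation}
In particular, $\Delta\ge\Cg(\rho^2e^{-2K})$ and
\begin{equation}\label{eq:outersum}
\set C\subseteq\set S\Big(\Cg(S)-\frac{\rho^2e^{-2K}}{2(1+S)}\Big).
\end{equation}
\end{Theorem}
\begin{IEEEproof}
See Section~\ref{sec:outer}.
\end{IEEEproof}

\begin{Theorem}\label{thm:sharp}
Let $\Gamma\le1$ and $\Rf1=\infty$. For every $\Rf2\in[0,\infty]$,
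\begin{equation}\label{eq:sharp}
\Cg(\rho^2e^{-2K})\le\Delta\le\frac{\rho^2e^{-2K}}{2\big(1-(1+s_1)e^{-2C_1}\big)^2}.
\end{equation}
Hence, for fixed SNRs, $\Delta=\frac12\rho^2e^{-2K}\big(1+O(e^{-2C_1})\big)$ as $C_1\to\infty$, uniformly in $\Rf2$ and in $C_2$ with $\Gamma\le1$.
\end{Theorem}
\begin{IEEEproof}
See Section~\ref{sec:sharp}.
\end{IEEEproof}

\begin{Theorem}\label{thm:order}
Let $C_k\ge\Cg(2s_k)$ for $k=1,2$. For all $\Rf1,\Rf2\in[0,\infty]$,
\begin{equation}\label{eq:order}
\Cg(\rho^2e^{-2K})\le\Delta\le(1+2s_1)(1+2s_2)\,e^{-2K}.
\end{equation}
\end{Theorem}
\begin{IEEEproof}
See Section~\ref{sec:order}.
\end{IEEEproof}

\begin{Remark}
The rate $\Cg(2s_k)$ is less than half a bit above the cut-set requirement $\Cg(s_k)$. In this regime, \eqref{eq:sandwich} and \eqref{eq:outersum} show that the sum-capacity gap also has order $e^{-2K}$. So, up to constants depending only on the SNRs, one bit of feedback on each link is worth one bit of relaying. Feedback from a single receiver, even if perfect, changes the gap by at most such a constant factor. For $S_1=S_2\ge1$, \eqref{eq:order} gives $e^{-2K}/16\le\Delta\le9e^{-2K}$ at every SNR.
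\end{Remark}

\begin{Theorem}\label{thm:exact}
If $\Rf1=\Rf2=\infty$ and $\Gamma\le1$, then $\set C=\set S(\Cg(S))$. Conversely, $\set C=\set S(\Cg(S))$ requires $\Rf1=\Rf2=\infty$ and $\Gamma\le1+\rho$.
\end{Theorem}
\begin{IEEEproof}
Sufficiency is Theorem~\ref{thm:sharp} with $K=\infty$. For necessity, see Section~\ref{sec:necessary}.
\end{IEEEproof}

\begin{Remark}
Adding $\frac12\log(1+\rho)$ to both link rates turns $\Gamma\le1+\rho$ into $\Gamma\le1$. This margin is below half a bit, and it vanishes when either SNR tends to zero. If $S_1=S_2$, links of $\frac12\log_23<0.8$ bit suffice at every SNR.
\end{Remark}

The sufficient condition carries over to relays that share the transmitter's band.

\begin{Corollary}\label{cor:inband}
Replace the noiseless links by the channel $Y_1=g_1X+X_2+Z_1$, $Y_2=g_2X+X_1+Z_2$, where $X_{k,i}$ is a function of $Y_k^{i-1}$ with average power at most $P_k$. With perfect feedback from both receivers, the capacity region is $\set S(\Cg(S))$ if $S_1/P_1+S_2/P_2\le1$, and only if $\max\{S_1/P_1,S_2/P_2\}\le1$.
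\end{Corollary}
\begin{IEEEproof}
See Section~\ref{sec:inband}.
\end{IEEEproof}

\section{Comparisons with known bounds}\label{sec:compare}
\subsection{Both resources versus one}
The strict inclusions in \cite{Wu} are between achievable regions. Our bounds separate the capacity regions themselves.

\begin{Corollary}
Let $C_k\ge\Cg(2s_k)$ for $k=1,2$, and let both feedback rates exceed $\frac12\log\big(4(1+2s_1)(1+2s_2)/\rho^2\big)$. Then $\set C$ becomes strictly smaller if either feedback link is removed, or if both relay links are removed.
\end{Corollary}
\begin{IEEEproof}
Let $x=\rho^2e^{-2(C_1+C_2)}$. Theorem~\ref{thm:order} gives $\Delta<x/4\le\Cg(x)$. Without one of the feedback links, the gap is at least $\Cg(x)$ by Theorem~\ref{thm:outer}. Without relay links, it is at least $\Cg(\max_k s_k)\ge\Cg(x)$ by the cut-set bound.
\end{IEEEproof}

\subsection{Earlier converses}
The cut-set bound does not depend on the feedback rates, and it gives only $\Delta\ge0$ in the regimes of Theorems~\ref{thm:sharp} and \ref{thm:order}. The bounds of \cite{WBO,EGN} are strictly below the cut-set bound, but they are stated for a one-way link without feedback. Theorem~\ref{thm:outer} shows that full cooperation remains out of reach under any interaction, as long as one feedback rate is finite. By Theorem~\ref{thm:exact}, this hypothesis cannot be dropped.

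\subsection{Example}
Table~\ref{tab:example} evaluates \eqref{eq:sharp} for $S_1=S_2=5$, $C_1=3$ bits and $C_2=1$ bit. The two bounds differ by less than $7\%$.

For $S_1=S_2=0.1$ and perfect feedback, Theorem~\ref{thm:exact} places the smallest symmetric link rate with $\Delta=0$ between $0.111$ and $0.121$ bit. The cut-set bound requires only $0.063$ bit.

\begin{table}[t]
\centering
\caption{Bounds on $\Delta$, in units of $10^{-3}$ bit, for $\Rf1=\infty$}
\label{tab:example}
\begin{tabular}{lcccc}
\toprule
$\Rf2$ (bits) & 0 & 1 & 2 & $\infty$\\
\midrule
Lower bound & 1.954 & 0.489 & 0.122 & 0\\
Upper bound & 2.074 & 0.519 & 0.130 & 0\\
\bottomrule
\end{tabular}
\end{table}

\section{Coding scheme}\label{sec:scheme}
\subsection{Descriptions selected by the transmitter}
Let $X\sim\set N(0,1)$ and $Y_k=g_kX+Z_k$. Let $\hat Y_k$ be $Y_k$ plus independent Gaussian noise. Noise variance $0$ stands for perfect feedback, and variance $\infty$ means that $\hat Y_k$ is absent. Let $T_k$ be either $\hat Y_k$ or $(Y_k,\hat Y_k)$; this is what Receiver $k$ uses for decoding. Let $V$ be a linear function of $(X,\hat Y_1,\hat Y_2)$ plus independent Gaussian noise of positive variance.

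\begin{Proposition}\label{prop:inner}
Let $C_1,C_2>0$, and suppose that
\begin{equation}\label{eq:R}
R=I(X;T_1,T_2)-I(V;T_2|T_1)-I(X;T_1|V,T_2)
\end{equation}
is positive. Then $(R,0,0)\in\set C$ provided that $\Rf k\ge I(\hat Y_k;Y_k|X)$ and $C_k\ge L_k$ for $k=1,2$, where
\begin{subequations}\label{eq:loads}
\begin{align}
L_1&=R-I(X;T_2)+I(V;T_1|X,T_2),\\
L_2&=R-I(X;T_1)+I(V;T_2|X,T_1).
\end{align}
\end{subequations}
\end{Proposition}

The block-Markov structure and backward decoding follow \cite{WW,Wu}. Update information that depends on both the input and the feedback is used in \cite{SW}, and an input-dependent compression variable appears in the converse of \cite{EGN}.

\subsubsection{Typicality}
Sequences of length $N$ are called \emph{typical} for a centered Gaussian vector if their normalized inner products are close to its covariances. All tolerances tend to zero with $N$, each one slowly enough relative to those of the preceding steps. Let $(U,T)$ be nondegenerate Gaussian with $U$ scalar. Draw codewords with independent $\set N(0,\E U^2)$ entries, independently of the sequences $\mathbf t$ and of all other sequences generated so far. We use two standard facts.

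(a) A codeword is typical with $\mathbf t$ with probability at most $e^{-N(I(U;T)-o(1))}$. If $\mathbf t$ is typical, this probability is at least $e^{-N(I(U;T)+o(1))}$. Both bounds follow by changing measure to the conditional law of $U$ given $T$, since the log-likelihood ratio is an affine function of the inner products.

(b) Let $\mathbf u$ be the first codeword typical with $\mathbf t$. By rotational invariance, its component orthogonal to $\mathbf t$ is isotropic, given all earlier sequences. The normalized inner product of this component with any earlier sequence of norm $O(\sqrt N)$ therefore tends to zero in probability. So if the earlier sequences are jointly typical, they remain so together with $\mathbf u$, for the law in which $U$ depends on them only through $T$.

\subsubsection{Code construction}
Put $G=I(V;X,T_2|T_1)$. The chain rule turns \eqref{eq:R} and \eqref{eq:loads} into
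\begin{subequations}\label{eq:identities}
\begin{align}
R+G&=I(X;V,T_2),\\
L_1&=I(V;T_1)-I(V;T_2),\\
L_2&=I(X;V,T_2)-I(X;V,T_1).
\end{align}
\end{subequations}
Fix a small $\eta>0$, and set $R'=R-3\eta$, $G'=G+2\eta$ and $R_V=I(V;X,T_1,T_2)+\eta$. Note that $I(V;X,T_1,T_2)=I(V;X,\hat Y_1,\hat Y_2)$. For each block $b\in[1:B]$, generate the following Gaussian codebooks and uniform labels, all independently:
\begin{itemize}
\item codewords $\mathbf x_b(m,\ell)$, where $m$ has rate $R'$ and $\ell$ has rate $G'$, each with a label of rate $\max\{L_2,0\}$;
\item $e^{NR_V}$ codewords $\mathbf v_b$, each with a first label of rate $G'$ and a second label of rate $\max\{L_1,0\}$;
\item for each $k$ with $\hat Y_k$ present and different from $Y_k$, a codebook for $\hat Y_k$ of rate $I(\hat Y_k;Y_k)+\eta$, with labels of rate $I(\hat Y_k;Y_k|X)+2\eta$.
\end{itemize}

\subsubsection{Encoding}
In block $b$ the transmitter sends $\mathbf x_b(m_b,\ell_{b-1})$, where $m_b$ is a fresh message and $\ell_0=1$. Receiver $k$ picks the first $\hat\by_{k,b}$ typical with its output and feeds back the label. With perfect feedback it sends the output itself. The transmitter recovers $\hat\by_{k,b}$ as the unique codeword with that label that is typical with $\mathbf x_b$. It then picks the first $\mathbf v_b$ typical with $(\mathbf x_b,\hat\by_{1,b},\hat\by_{2,b})$, and lets $\ell_b$ be its first label.

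By (a) and (b), these steps succeed and all sequences of the block are jointly typical, with probability tending to one. After block $B$, an ordinary Gaussian code conveys $\ell_B$ to both receivers in $O(N)$ further channel uses.

\subsubsection{Decoding}
The receivers work backward from $b=B$. Knowing $\ell_b$, they perform the four steps of Table~\ref{tab:decode}. Each step looks for the unique codeword that has the stated labels and is typical with the stated sequences. After the first step, Receiver~1 relays the second label of $\mathbf v_b$. After the third, Receiver~2 relays the label of $\mathbf x_b$. At the end, both know $m_b$ and $\ell_{b-1}$.

\begin{table*}[t]
\centering
\caption{Backward decoding of block $b$}
\label{tab:decode}
\begin{tabular}{cclll}
\toprule
Receiver & Finds & Known labels & Typical with & Succeeds if\\
\midrule
1 & $\mathbf v_b$ & $\ell_b$ & $\mathbf t_{1,b}$ & $R_V-G'<I(V;T_1)$\\
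2 & $\mathbf v_b$ & $\ell_b$ and the second label & $\mathbf t_{2,b}$ & $R_V-G'-L_1<I(V;T_2)$\\
2 & $\mathbf x_b$ & none & $\mathbf v_b,\mathbf t_{2,b}$ & $R'+G'<I(X;V,T_2)$\\
1 & $\mathbf x_b$ & the label of $\mathbf x_b$ & $\mathbf v_b,\mathbf t_{1,b}$ & $R'+G'-L_2<I(X;V,T_1)$\\
\bottomrule
\end{tabular}
\end{table*}

The sequences $\mathbf t_{k,b}$ are independent of the $V$-codebook of block $b$. The triple $(\mathbf v_b,\mathbf t_{1,b},\mathbf t_{2,b})$ is independent of the unsent $X$-codewords. The labels of these two codebooks are independent of all these sequences and of the chosen indices. Fact (a) and the union bound therefore give the conditions in the last column of Table~\ref{tab:decode}. By \eqref{eq:identities}, each holds with margin $\eta$.

Replace any input block of energy above $(1+\eta)N$ by zero, which happens with vanishing probability, and fix a good realization of the code. Staying silent for a fraction $O(\eta)$ of the time restores the power and feedback constraints. Letting $N\to\infty$, then $B\to\infty$, then $\eta\to0$ proves Proposition~\ref{prop:inner}.

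\subsection{Proof of Theorem \ref{thm:sharp}}\label{sec:sharp}
The lower bound is Theorem~\ref{thm:outer}. For the upper bound, put
\[
f_k=\frac{g_k}{\sqrt{1+S}},\qquad \kappa=f_1f_2,\qquad p_k=\frac{e^{2C_k}}{1+s_k}.
\]
Since $f_k^2=s_k/(1+s_k)$, the $k$th term of $\Gamma$ equals $f_k^2/(p_k-1+f_k^2)$. Hence $\Gamma\le1$ means that
\begin{equation}\label{eq:pp}
p_1,p_2>1,\qquad (p_1-1)(p_2-1)\ge\kappa^2.
\end{equation}

Take $T_1=\hat Y_1=Y_1$ and $T_2=(Y_2,\hat Y_2)$, where the noise in $\hat Y_2$ has variance $1/(q-1)$ for some $q\in[1,\infty]$. At the endpoints, the formulas below are read as limits. We have $I(\hat Y_2;Y_2|X)=\frac12\log q$, $\Var(Y_2|Y_1)=1/(1-f_2^2)$, and $\Var(Y_2|Y_1,\hat Y_2)=1/d$ with $d=q-f_2^2$. Also
\[
\sqrt{1+S}\,X=f_1Y_1+f_2Y_2+N_2,
\]
where $N_2\sim\set N(0,1)$ is independent of $(T_1,T_2)$. Let $N_1\sim\set N(0,1)$ be independent of everything else, and define
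\begin{gather*}
a=\sqrt{p_1-1},\qquad \tau=\frac{f_1d}{aq},\qquad \alpha=\frac{\kappa(q-1)}{aq},\\
V_0=aY_1+N_1+\tau\sqrt{1+S}\,X,\qquad V=V_0-\alpha\hat Y_2.
\end{gather*}
Then
\begin{equation}\label{eq:V0}
V_0=(a+\tau f_1)Y_1+\tau f_2Y_2+(N_1+\tau N_2).
\end{equation}

We bound the two losses in \eqref{eq:R}. By \eqref{eq:V0}, the regression coefficient of $V_0$ on $\hat Y_2$ given $Y_1$ is $\tau f_2(q-1)/d=\alpha$. So $I(V;\hat Y_2|Y_1)=0$, and
\[
I(V;T_2|T_1)=\Cg\Big(\frac{\tau^2f_2^2}{(1+\tau^2)d}\Big)\le\frac{\kappa^2d}{2a^2q^2}.
\]
Given $V_0$, the input $X$ is equivalent to
\begin{align*}
V_1&=(1+\tau^2)\sqrt{1+S}\,X-\tau V_0\\
&=(f_1f_2^2/q)\,Y_1+f_2Y_2+(N_2-\tau N_1).
\end{align*}
The noise $N_2-\tau N_1$ has variance $1+\tau^2$ and is independent of $(V_0,T_1,T_2)$. Moreover, $\Var(Y_1|V_0,T_2)\le(1+\tau^2)/a^2$ by \eqref{eq:V0}. Therefore
\[
I(X;T_1|V,T_2)=I(V_1;Y_1|V_0,T_2)\le\frac{\kappa^2f_2^2}{2a^2q^2}.
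\]
Since $I(X;T_1,T_2)=\Cg(S)$ and $d+f_2^2=q$, we get
\begin{equation}\label{eq:loss}
0\le\Cg(S)-R\le\frac{\kappa^2}{2a^2q}.
\end{equation}

Next we bound the loads. Given $(X,T_2)$, the unknown part of $V$ is $aZ_1+N_1$. Given $(X,T_1)$, it is $N_1-\alpha(\hat Y_2-g_2X)$. Thus
\begin{align*}
L_1&\le\Cg(s_1)+\Cg(a^2)=C_1,\\
L_2&\le\Cg(s_2)+\Cg\Big(\frac{\alpha^2q}{q-1}\Big)\le\Cg(s_2)+\Cg\Big(\frac{\kappa^2}{a^2}\Big)\le C_2,
\end{align*}
where the last step is \eqref{eq:pp}.

The rest of the link from Receiver~2 can carry part of its feedback label, which Receiver~1 passes on over its perfect feedback link. We may therefore take
\[
q=\frac{e^{2\Rf2}p_2}{1+\kappa^2/a^2}\ \ge\ e^{2\Rf2}p_2\Big(1-\frac1{p_1}\Big).
\]
Substituting in \eqref{eq:loss}, and using $\kappa^2/(p_1p_2)=\rho^2e^{-2(C_1+C_2)}$, gives \eqref{eq:sharp}. If $R\le0$, the bound $\Delta\le\Cg(S)-R$ is trivial.

\subsection{Proof of Theorem \ref{thm:order}}\label{sec:order}
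Only the upper bound remains, and by Theorem~\ref{thm:sharp} we may assume $K<\infty$. Put $c_k=\Cg(2s_k)$ and $t=K-c_1-c_2\ge0$. We use three modes.

Mode 0 quantizes both outputs at feedback rate $t$ and takes $T_k=\hat Y_k$.The channel from $X$ to $(\hat Y_1,\hat Y_2)$ is Gaussian with SNRs $(1-e^{-2t})S_k$, and the transmitter learns its outputs. Its parameters $s_k$ are smaller than before, so the link rates $(c_1,c_2)$ satisfy $\Gamma\le1$. The choice of $V$ in Section~\ref{sec:sharp} with $q=\infty$, applied to this channel, achieves $\Cg((1-e^{-2t})S)$. The gap is at most $-\frac12\log(1-e^{-2t})$.

Mode 1 is compress-forward \cite{CEG} from Receiver~1 at link rate $c_1+t$, followed by a returned label as in \cite{DFK}. It is the scheme above with $V$ equal to $Y_1$ plus noise. Here Receiver~1 selects $\mathbf v_b$ itself, so neither feedback nor first labels are needed. With $T_k=Y_k$ and noise variance $(1+s_1)/(e^{2(c_1+t)}-1)$, the gap is
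\[
I(X;Y_1|V,Y_2)=\Cg\big(s_1e^{-2(c_1+t)}\big)\le e^{-2t}/4.
\]
The returned label has rate at most $\Cg(s_2)\le c_2$. Mode 2 exchanges the roles of the receivers.

If $e^{-2t}\le1/2$, use Modes 0, 1, 2 for the fractions of time
\[
\frac{\min\{\Rf1,\Rf2\}}{t},\qquad\frac{C_1-c_1}{t},\qquad\frac{C_2-c_2}{t}.
\]
These add up to one and respect all four rate constraints. Each mode has gap at most $e^{-2t}$. If $e^{-2t}>1/2$, Mode 1 at link rate $c_1$ already has gap at most $1/4<e^{-2t}$. In both cases $\Delta\le e^{-2t}$, which is \eqref{eq:order}.

\subsection{Proof of Corollary \ref{cor:inband}}\label{sec:inband}
With perfect feedback, the scheme uses the relay links only after its last block, in $2B$ rounds. Run many sessions back to back, and send round $j$ of session $l$ during session $l+j$. In each session, a receiver encodes all its due messages with a fresh Gaussian codebook. The transmitter knows both relay inputs and subtracts them from the feedback.

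The sequence $g_2\mathbf X+\mathbf Z_2$ is independent of the current codebook of Receiver~1. Its empirical power converges to a constant that is at most $1+S_2$. By fact (a), Receiver~2 can decode and remove $\mathbf X_1$ at any rate below $C_1=\Cg(P_1/(1+S_2))$. The reverse direction supports $C_2=\Cg(P_2/(1+S_1))$. These rates give $\Gamma=S_1/P_1+S_2/P_2$. A small silent fraction supplies the strict inequalities, and the $2B$ extra sessions at the end are negligible.

For necessity, let $r^2$ be the average power of $\E[X_i|Y_1^{i-1},Y_2^{i-1}]$, with $r\ge0$. The relay inputs are functions of the past outputs. The cut-set bound therefore gives $R_0\le\Cg((1-r^2)S)$ and $R_0\le\Cg(S_2+P_1+2r\sqrt{S_2P_1})$. At $R_0=\Cg(S)$ this forces $r=0$ and $P_1\ge S_1$. Likewise $P_2\ge S_2$.

\section{Outer bound for rate-limited feedback}\label{sec:outer}
We need a scalar coupling lemma. It is a covariance form of the information-constrained transport and entropy inequalities of \cite{BWO,AC}, and we give a direct proof.

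\begin{Lemma}\label{lem:couple}
Consider two laws on $\mathbb R$ with finite variances and finite differential entropies $h_1,h_2$. For each $r\in[0,1)$ they have a coupling $(U_1,U_2)$ with
\[
I(U_1;U_2)\le-\tfrac12\log(1-r^2),\quad \Cov(U_1,U_2)\ge\frac{re^{h_1+h_2}}{2\pi e}.
\]
\end{Lemma}
\begin{IEEEproof}
Let $(G_1,G_2)$ be standard normal with correlation $r$. Let $U_k=u_k(G_k)$, where $u_k$ is the increasing map that produces the $k$th law. Data processing gives the first bound.

If $\mu_k$ is the $k$th density, then $\mu_k(u_k(x))u_k'(x)=\varphi_1(x)$ almost everywhere. Hence $\E\log u_k'(G_k)=h_k-\frac12\log2\pi e$. Let $\Phi_\theta$ be the bivariate normal distribution function with correlation $\theta$. Its $\theta$-derivative is the corresponding density. Hoeffding's covariance formula and $du_k\ge u_k'\,dx$ give
\begin{align*}
\Cov(U_1,U_2)&=\iint(\Phi_r-\Phi_0)\,du_1\,du_2\\
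&\ge\int_0^r\E_\theta[u_1'(G_1)u_2'(G_2)]\,d\theta.
\end{align*}
By Jensen's inequality, the integrand is at least $e^{h_1+h_2}/(2\pi e)$.
\end{IEEEproof}

We now prove Theorem~\ref{thm:outer}. For $K=\infty$ it is the cut-set bound. By symmetry, assume $\Rf2\le\Rf1$ and $\Rf2<\infty$. Take a sequence of codes with vanishing error probability. Since $X_i$ is a function of $M$ and the past outputs,
\begin{equation}\label{eq:hYM}
h(\bY_1,\bY_2|M)=n\log2\pi e.
\end{equation}

\subsubsection{Conditional independence}
Let $\Pi_k$ denote the relay messages sent by Receiver $k$. Let $J$ consist of $\Pi_1$, $\Pi_2$, $F_2^n$ and the message estimates of both receivers, and put $W=(M,J)$. Note that $F_1^n$ is left out.

Each entry of $J$ is computed from the outputs of one receiver and from earlier entries. So $\{J=j\}$ is a product set $\{\bY_1\in\set A_j,\bY_2\in\set B_j\}$. Given $W=w=(m,j)$, the feedback $F_1^{i-1}$ is a function of $Y_1^{i-1}$, and thus $X_i=x_i(w,Y_1^{i-1})$. The conditional density of the outputs is proportional to
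\[
1_{\set A_j}(\by_1)1_{\set B_j}(\by_2)\prod_{l=1}^n\varphi_1(y_{1,l}-g_1x_l)\,\varphi_1(y_{2,l}-g_2x_l).
\]
As in \cite{EGN}, we condition on the past of one output and the future of the other:
\[
W_i=(W,Y_1^{i-1},Y_{2,i+1}^n).
\]
Fixing $W_i$ fixes $x_1,\ldots,x_i$. Every factor of the density then depends only on $y_{1,i}^n$ or only on $y_2^i$. Hence $Y_{1,i}^n$ and $Y_2^i$ are independent given $W_i$. The chain rule, applied forward to $\bY_1$ and backward to $\bY_2$, gives
\begin{subequations}\label{eq:Hk}
\begin{align}
nH_1:=h(\bY_1|\bY_2,W)&=\textstyle\sum_i h(Y_{1,i}|W_i),\\
nH_2:=h(\bY_2|\bY_1,W)&=\textstyle\sum_i h(Y_{2,i}|W_i).
\end{align}
\end{subequations}
Since $W_i$ determines $X_i$, we have $H_k\le\frac12\log2\pi e$.

\subsubsection{The remaining entropies}
Write $M'=(M_0,M_2)$. The pair $(\bY_2,\Pi_1)$ determines $\Pi_2$ and $F_2^n$. By Fano's inequality, the estimates have entropy $o(n)$ given $M$. Thus
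\begin{align*}
H(J|\bY_2,M)&\le H(\Pi_1|\bY_2,M')+o(n)\\
&\le nC_1-I(M';\Pi_1|\bY_2)+o(n).
\end{align*}
From \eqref{eq:hYM} and $h(\bY_2|M)\le h(\bY_2|M')$,
\[
h(\bY_1|\bY_2,M)\ge n\log2\pi e-h(\bY_2)+I(M';\bY_2).
\]
Now $nH_1=h(\bY_1|\bY_2,M)-H(J|\bY_2,M)$. Also $I(M';\bY_2,\Pi_1)\ge n(R_0+R_2)-o(n)$ and $h(\bY_2)\le\frac n2\log2\pi e(1+S_2)$. We obtain
\[
H_1\ge\tfrac12\log2\pi e+R_0+R_2-\Cg(S_2)-C_1-o(1).
\]
The same argument applies to Receiver~1, except that $F_2^n$ costs a further $n\Rf2$:
\[
H_2\ge\tfrac12\log2\pi e+R_0+R_1-\Cg(S_1)-C_2-\Rf2-o(1).
\]
Consequently,
\begin{equation}\label{eq:sigma}
\frac{e^{H_1+H_2}}{2\pi e}\ge\sigma-o(1),\quad \sigma:=\frac{e^{2R_0+R_1+R_2-K}}{\sqrt{(1+S_1)(1+S_2)}}.
\end{equation}
Comparing with $H_k\le\frac12\log2\pi e$ also shows that
\begin{equation}\label{eq:side}
\sigma\le1,\qquad e^{2(R_0-K)}\le1+\min\{S_1,S_2\}.
\end{equation}

\subsubsection{Changing the coupling}
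Fix $\beta,v>0$ and $r\in[0,1)$, and put $\lambda=\beta/v$. Consider the reference density
\[
\nu(\by_1|\by_2)=\prod_i\varphi_v(y_{1,i}-\beta y_{2,i}).
\]
Condition it on $\set A_J$ and factor it in time order:
\begin{equation}\label{eq:factor}
\nu(\bY_1|\bY_2)=\nu(\set A_J|\bY_2)\prod_i\nu_i(Y_{1,i}|Y_{2,i}).
\end{equation}
Here $\nu_i(y|y')=\psi_i(y)e^{\lambda yy'}/\zeta_i(y')$, where $\zeta_i$ normalizes and
\begin{multline*}
\psi_i(y)=\varphi_v(y)\int1_{\set A_J}(Y_1^{i-1},y,z_{i+1}^n)\\
\times\prod_{l>i}\varphi_v(z_l-\beta Y_{2,l})\,dz_{i+1}^n.
\end{multline*}
The functions $\psi_i$ and $\zeta_i$ are determined by $W_i$.

For fixed $\by_2$, the sets $\set A_j$ with $\by_2\in\set B_j$ are disjoint. Hence
\begin{equation}\label{eq:cells}
-\E\log\nu(\set A_J|\bY_2)\ge H(J|\bY_2).
\end{equation}

Next fix a value of $W_i$, and let $h_1,h_2$ be the conditional entropies of $Y_{1,i},Y_{2,i}$. Take the expectation of $-\log$ in \eqref{eq:factor}. The left side is finite, and each term on the right is bounded below by an entropy, so all terms are finite. Since $Y_{1,i}$ and $Y_{2,i}$ are conditionally independent, Fubini's theorem shows that $\log\psi_i(Y_{1,i})$ and $\log\zeta_i(Y_{2,i})$ are separately integrable for almost every value of $W_i$.

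Replace the independent pair by the coupling $(U_1,U_2)$ of Lemma~\ref{lem:couple}. In $-\log\nu_i$, only the term $-\lambda yy'$ changes its mean. Therefore
\begin{align*}
&-\E[\log\nu_i(Y_{1,i}|Y_{2,i})\,|\,W_i]\\
&\qquad=-\E\log\nu_i(U_1|U_2)+\lambda\Cov(U_1,U_2)\\
&\qquad\ge h_1+\tfrac12\log(1-r^2)+\lambda r\,e^{h_1+h_2}/(2\pi e),
\end{align*}
where we used $-\E\log\nu_i(U_1|U_2)\ge h(U_1|U_2)$. Average over $W_i$ and sum over $i$. Jensen's inequality and \eqref{eq:Hk}, \eqref{eq:sigma}, \eqref{eq:cells} yield
\begin{multline}\label{eq:cross}
-\E\log\nu(\bY_1|\bY_2)\ge H(J|\bY_2)+nH_1\\
+\tfrac n2\log(1-r^2)+n\lambda r\sigma-o(n).
\end{multline}
Since $J$ contains the estimates, $H(M|J)=o(n)$. Thus $H(J|\bY_2)+nH_1\ge h(\bY_1|\bY_2)-o(n)$. The power constraint gives $\E\|\bY_1-\beta\bY_2\|^2\le n[(g_1-\beta g_2)^2+1+\beta^2]$. So \eqref{eq:cross} becomes
\begin{multline}\label{eq:hcond}
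\frac1nh(\bY_1|\bY_2)\le\frac12\log\frac{2\pi v}{1-r^2}+o(1)\\
+\frac{1+S_1-2\beta(g_1g_2+r\sigma)+\beta^2(1+S_2)}{2v}.
\end{multline}

\subsubsection{Choice of parameters}
Take
\[
\beta=\frac{g_1g_2+r\sigma}{1+S_2},\qquad v=1+S_1-\frac{(g_1g_2+r\sigma)^2}{1+S_2}.
\]
Then $v>0$, because $r\sigma<1$ and $(g_1g_2+1)^2\le(1+S_1)(1+S_2)$. The last term of \eqref{eq:hcond} equals $1/2$. Put $\xi=e^{2(R_0+R_1+R_2)}$. By Fano's inequality and \eqref{eq:hYM},
\[
\tfrac n2\log\xi\le h(\bY_2)+h(\bY_1|\bY_2)-n\log2\pi e+o(n).
\]
Hence, for every $r\in[0,1)$,
\[
\xi(1-r^2)\le(1+S_2)v\le1+S-2g_1g_2\sigma r.
\]
If $\xi>g_1g_2$, choose $r=g_1g_2\sigma/\xi$. This gives $\xi+S_1S_2\sigma^2/\xi\le1+S$, which is \eqref{eq:outer}. If $\xi\le g_1g_2$, both terms on the left of \eqref{eq:outer} are at most $S/2$, the second by \eqref{eq:side}.

Setting $R_1=R_2=0$ in \eqref{eq:outer} gives the bound on $\Delta$. Using $R_0\ge0$ and $\log(1-x)\le-x$ gives \eqref{eq:outersum}.

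\section{A necessary condition for full cooperation}\label{sec:necessary}
Suppose $\Delta=0$. Theorem~\ref{thm:outer} forces both feedback rates to be infinite. It remains to show $\Gamma\le1+\rho$. Take codes for a common message $M$, with rates tending to $\Cg(S)$ and vanishing error probability.

Let $g=(g_1,g_2)^{\mathsf T}$ and $\Sigma=I+gg^{\mathsf T}$. The time-averaged second-moment matrix of $Y_i=(Y_{1,i},Y_{2,i})^{\mathsf T}$ is at most $\Sigma$. By Fano's inequality and \eqref{eq:hYM},
\begin{equation}\label{eq:maxent}
h(\bY_1,\bY_2)\ge n\log2\pi e+\tfrac n2\log\det\Sigma-o(n).
\end{equation}

\subsubsection{Decoupling the outputs}
We add a Gaussian version of Wyner's common variable \cite{Wyner}. Let $\Lambda_i=u^{\mathsf T}Y_i+N_i$, where the $N_i$ are fresh independent $\set N(0,1)$ variables and
\[
u_k=\sqrt{\frac{\rho}{(1-\rho^2)(1+S_k)}},\qquad v_k=(1-\rho)(1+S_k).
\]
Direct calculation gives
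\begin{equation}\label{eq:precision}
\Sigma^{-1}+uu^{\mathsf T}=\diag(1/v_1,1/v_2).
\end{equation}
So if $Y_i$ were $\set N(0,\Sigma)$, its components would be independent given $\Lambda_i$, with variances $v_1,v_2$.

By \eqref{eq:maxent}, $h(\bY_1,\bY_2,\bL)$ is within $o(n)$ of its value in that Gaussian model. By the second-moment bound, $h(\bY_k,\bL)$ and $h(\bY_k|\bL)$ are at most their Gaussian values. Hence
\begin{align}
h(\bY_1|\bY_2,\bL)&\ge\tfrac n2\log(2\pi ev_1)-o(n),\label{eq:hv}\\
I(\bY_1;\bY_2|\bL)&=o(n),\label{eq:Iv}
\end{align}
and \eqref{eq:hv} also holds with the indices exchanged.

\subsubsection{The conditional noise covariance}
Let $\Pi=(\Pi_1,\Pi_2)$ and $U_i=(M,\Pi,\bL,Y_1^{i-1},Y_2^{i-1})$. Since $U_i$ determines $X_i$, we can define
\[
D=\frac1n\sum_i\E\Cov(Y_i|U_i)=\frac1n\sum_i\E\Cov(Z_i|U_i),
\]
where $Z_i=(Z_{1,i},Z_{2,i})^{\mathsf T}$. We establish three properties of $D$.

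First, $H(M,\Pi|\bY_2)\le nC_1+o(n)$, because Receiver~2 decodes $M$. With \eqref{eq:hv}, this gives
\begin{align*}
\sum_ih(Y_{1,i}|U_i)&\ge h(\bY_1|\bY_2,\bL,M,\Pi)\\
&\ge\tfrac n2\log(2\pi ev_1)-nC_1-o(n).
\end{align*}
The maximum-entropy bound, applied to each receiver, yields $D_{kk}\ge v_ke^{-2C_k}-o(1)$.

Second, each relay message is a function of one output sequence and of earlier messages. Conditioning on the messages in turn therefore cannot increase \eqref{eq:Iv}. Conditioning also on $M$ adds at most $H(M|\bY_1,\Pi)=o(n)$. Thus
\[
\sum_iI(Z_{1,i};Z_{2,i}|U_i)\le I(\bY_1;\bY_2|M,\Pi,\bL)=o(n).
\]
Compare the law of $(U_i,Z_{1,i},Z_{2,i})$ with the law that makes the two noises conditionally independent. Under both laws each noise is standard normal, so $\E(Z_{1,i}Z_{2,i})^2\le3$. The Cauchy--Schwarz and Pinsker inequalities give
\[
|\E\Cov(Z_{1,i},Z_{2,i}|U_i)|\le\sqrt6\,\big(2I(Z_{1,i};Z_{2,i}|U_i)\big)^{1/4}.
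\]
Hence $D_{12}=o(1)$.

Third, $U_i$ determines $u^{\mathsf T}Z_i+N_i$. Therefore $D\preceq(I+uu^{\mathsf T})^{-1}$.

\subsubsection{Passing to the limit}
Along a subsequence, $D$ converges to a positive definite diagonal matrix. Inverting the third property and using the first gives
\[
\diag(e^{2C_1}/v_1,\,e^{2C_2}/v_2)\succeq I+uu^{\mathsf T}.
\]
Subtract \eqref{eq:precision}, and note that $I-\Sigma^{-1}=gg^{\mathsf T}/(1+S)$:
\[
\diag\Big(\frac{e^{2C_1}-1}{v_1},\frac{e^{2C_2}-1}{v_2}\Big)\succeq\frac{gg^{\mathsf T}}{1+S}.
\]
This forces $C_1,C_2>0$ and $\sum_kS_kv_k/(e^{2C_k}-1)\le1+S$. Finally, $1+S=(1-\rho^2)(1+S_1)(1+S_2)$, so $S_kv_k/(1+S)=s_k/(1+\rho)$. We conclude that $\Gamma\le1+\rho$, which completes the proof of Theorem~\ref{thm:exact}.

\section{Conclusion}\label{sec:conclusion}
When the noiseless relay links of a Gaussian RBC are at least half a bit above the cut-set requirement, the gap to full cooperation is governed by the single number $C_1+C_2+\min\{\Rf1,\Rf2\}$. We also found the leading constant of the common-message gap when one receiver has perfect feedback and a fast relay link. Two questions remain open: the leading constant when both feedback rates are finite, and the exact threshold in the range $1<\Gamma\le1+\rho$.

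\end{document}
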